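# Exact characterization of uncertainty in high-dimensional classification with general data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp formulas for the accuracy and confidence of high-dimensional classifiers are known for Gaussian inputs and for some structured models close to them. We prove such formulas without a model for the data. We treat ridge-penalised classification and Bayesian classification with a Gaussian prior, which include kernel logistic regression and Gaussian process classification. At a typical test point, the scores of these classifiers are jointly Gaussian over the draw of the training set. Their means, covariances and posterior variances depend on the point, and are given by the unique solution of a deterministic system. Apart from a bound on the inputs and a non-degeneracy condition, the only hypothesis for Lipschitz losses is that a fourth moment of the kernel is small. When the kernel spectrum is bounded, the labels may follow any rule and the hypothesis is also necessary. We obtain the joint law of the oracle, Bayesian and logistic confidences, their calibration, and the Bayes-optimal error, including in cases where Gaussian equivalence fails.

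## 1 Introduction

A probability reported by a classifier is useful only if it reflects how often the classifier is right. When there are as many features as samples, or more, large-sample theory gives no such guarantee. The estimator keeps fluctuating with the training set, and the posterior does not contract.

Exact asymptotics describe this regime for idealised data. For isotropic Gaussian inputs and a probit teacher, Clarté, Loureiro, Krzakala and Zdeborová [1] computed the joint law of the true class probability, its Bayesian estimate and the output of logistic regression. They named kernels, random features and realistic data as the next targets. The usual route to these is to replace the data by Gaussian data with the same low moments. That replacement has to be justified model by model, and it can be false. It also hides the fact that a training set says much more about some test points than about others.

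This paper works with the data distribution as it is. We ask: a) which equations give the uncertainty of a trained classifier for a general distribution? b) for which distributions are they exact?

The main tool is a dimension-free Poincaré inequality for posterior samples *averaged over the training set*. It forces their projections on a typical test point to be Gaussian. The normality comes from the estimator, so none is needed from the test point.

**Main contributions –**

- We give a deterministic system for any finite family of ridge-penalised and Bayesian classifiers, and prove that it has exactly one solution (Theorem 3.1).
- We prove that the solution gives the joint law of their confidences, point by point (Theorem 3.2). There is no teacher model, no independence or concentration assumption on the features, and no prescribed relation between dimension and sample size.
- For a bounded spectrum, we show that $n\,\mathbb E(x^\top x')^4\to0$ is necessary as well as sufficient (Theorem 3.3).
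- For a Gaussian teacher and a bounded spectrum, we reduce Bayes-optimal uncertainty to one equation, valid for general inputs (Theorem 3.4).

**Related work –**

**Exact asymptotics:** Convex estimators are well understood for Gaussian inputs [2, 3] and Gaussian mixtures [4], as is Bayes-optimal inference with independent features [5]. Universality theorems transfer such results to random features [6] and to data whose relevant projections are normal [7]. Known departures from the Gaussian answer include elliptical designs [8], linear factor mixtures [9] and random features with quadratically many samples [10]. Concentrated feature vectors are studied in [11], and tree-structured data in [12]. For the square loss, dimension-free results hold under concentration hypotheses [13, 14].

**Uncertainty and exact asymptotics:** Calibration for Gaussian inputs is analysed in [1, 15]. Sáenz and Sur [16] describe misspecified posteriors with strongly log-concave product priors. Their design is Gaussian, and they assume that their equations have a unique solution.

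**General distributions and methods:** The closest antecedent is the work of Malzahn and Opper [17]. They derived equations of the form (7) from the replica method and a variational Gaussian approximation. Our contribution is to prove that these equations are well posed and to determine when they are exact. The Poisson sample size used below is also their device. Lemma A.4 is in the spirit of results on typical projections [18], and iterates a Poincaré inequality as in higher-order concentration [19]. Lemma B.1 uses the second-order Poincaré argument of [20].

**Notation –** We write $|w|$ for the Euclidean norm, $|w|_S^2=w^\top Sw$, and $t_-=\max(-t,0)$. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The norm of $L^p(P)$ is $\|\cdot\|_p$, and $d_{\rm BL}$ is the bounded-Lipschitz distance. The variable $\xi$ is an independent standard Gaussian. Constants $c,C>0$ do not depend on $n$ or $d$.

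## 2 Setting

**The data model –** The training set $\mathcal D$ consists of $n$ independent samples from a law $P$ on $\mathbb R^d\times\{-1,1\}$. Both $P$ and $d$ may depend on $n$, and limits are taken as $n\to\infty$. The vector $x$ may be a feature vector, so that $x^\top x'$ is a kernel. No estimate involves $d$. A kernel with infinitely many features is therefore covered by truncating its expansion far enough for each $n$.

For a function $u(x,y)$ and an independent copy $x'$ of $x$, put

$$\mathsf M[u]=n\,\mathbb E[u\,xx^\top],\qquad S=I+\mathsf M[1],\qquad \eta=n\,\mathbb E\,(x^\top S^{-1}x')^4. \tag{1}$$

The number $x^\top S^{-1}x'$ measures the influence of a training point on a test point, so $\eta$ is a Lindeberg-type quantity. For a constant $B$, we assume:

- **(H1)** $|x|\le B$ almost surely.
- **(H2)** $\|w^\top x\|_2\le B\big(\mathbb E(y\,w^\top x)_-+|w|/\sqrt n\big)$ for all $w$.
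- **(H3)** $\eta\to0$.

Hypothesis (H2) says that large scores must be paid for by errors or by a large norm. If one of the losses below is not Lipschitz, we strengthen (H3) to

- **(H3′)** $\|w^\top x\|_4\le B|w|_S/\sqrt n$ for all $w$.

Taking $w=S^{-1}x'$ shows that (H3′) gives $\eta\le C/n$.

We say that the *spectrum is bounded* if $S\preceq CI$, as in the usual proportional regime. Then (H2) holds for every labelling rule. For any matrix $U$,

$$\mathbb E\big((Ux)^\top Ux'\big)^4=\big\|U^{\otimes4}\,\mathbb E x^{\otimes4}\big\|_F^2\le\|U\|^8\,\mathbb E(x^\top x')^4. \tag{2}$$

For a bounded spectrum, (H3) is thus equivalent to $n\,\mathbb E(x^\top x')^4\to0$. This quantity has the unbiased estimate $(n-1)^{-1}\sum_{i\ne k}(x_i^\top x_k)^4$.

**Considered classifiers –** We fix finitely many classifiers, indexed by $j$ and trained on the same data. Each has a temperature $T_j\in[0,1]$, a Lipschitz link $\sigma_j:\mathbb R\to[0,1]$, and a $C^2$ loss with $\ell_j\ge0$, $\ell_j'<0$ and $0<\ell_j''\le L$. Set

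$$H_j(w)=\tfrac12|w|^2+\sum_{i=1}^n\ell_j(y_iw^\top x_i),\qquad \mu_j(dw)\propto e^{-H_j(w)/T_j}dw,\qquad \hat f_j(x)=\int\sigma_j(w^\top x)\,\mu_j(dw). \tag{3}$$

At $T_j=0$, $\mu_j$ is the point mass at the minimiser. The mean of $\mu_j$ is denoted $\bar w_j$.

Logistic regression with penalty $\lambda>0$, written $\hat f_{\rm erm}$, has $T=0$, $\ell(t)=\lambda^{-1}\log(1+e^{-t})$ and the logistic link $\sigma$. The Bayesian classifier $\hat f_{\rm bo}$ has $T=1$, link $\sigma_\star$ and $\ell=-\log\sigma_\star$. Here $\sigma_\star$ is logistic, or probit with noise level $\tau>0$. The probit loss requires (H3′). The likelihood need not be the true one.

**Uncertainty and calibration –** The oracle confidence is $f_\star(x)=P(y=1\mid x)$. We seek the joint law of $f_\star(x)$ and the $\hat f_j(x)$ at a fresh sample. It determines the calibration

$$\Delta_p(\hat f)=p-\mathbb E[f_\star(x)\mid\hat f(x)=p].$$

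## 3 Technical theorems

Each classifier has a scalar channel

$$\nu_{\omega,v}(dt)\propto\exp\Big(-\frac1T\Big[\ell(t)+\frac{(t-\omega)^2}{2v}\Big]\Big)dt,\qquad g(\omega,v)=\int\ell'\,d\nu_{\omega,v},\qquad g'=\partial_\omega g. \tag{4}$$

If $Tv=0$, then $\nu_{\omega,v}$ is the point mass at the solution of $t+v\ell'(t)=\omega$.

A *state* $\Theta=(m,V,Q)$ consists of vectors $m_j\in\mathbb R^d$, matrices $0\preceq V_j\preceq I$, and a positive semidefinite block matrix $(Q_{jk})$. It assigns Gaussian scores to each point:

$$v_j(x)=x^\top V_jx,\qquad q_{jk}(x)=x^\top Q_{jk}x,\qquad (\omega_j)_j\mid x,y\ \sim\ \mathcal N\big((m_j^\top x)_j,\ q(x)\big). \tag{5}$$

With $g_j$ and $g_j'$ evaluated at $(y\omega_j,v_j(x))$, define the following functions of $(x,y)$:

$$\gamma_j^\Theta=\mathbb E_\omega g_j,\qquad a_j^\Theta=\mathbb E_\omega g_j',\qquad b_{jk}^\Theta=\mathbb E_\omega[g_jg_k]. \tag{6}$$

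The self-consistent equations are

$$m_j=-n\,\mathbb E[\gamma_j^\Theta\,yx],\qquad V_j=\big(I+\mathsf M[a_j^\Theta]\big)^{-1},\qquad Q_{jk}=V_j\,\mathsf M[b_{jk}^\Theta]\,V_k. \tag{7}$$

**Theorem 3.1 (Well-posedness).** *For every $n$ and every $P$ satisfying (H1), exactly one state solves (7).*

The solution predicts the confidences

$$\mathsf f_j(x)=\mathbb E_\xi\,\sigma_j\Big(\omega_j+\sqrt{T_jv_j(x)}\,\xi\Big). \tag{8}$$

Our main result is that this prediction is exact.

**Theorem 3.2 (Joint statistics).** *Assume (H1)–(H3), and (H3′) if some loss is not Lipschitz. Let $\Theta$ solve (7).*

*(i) For each $j$,*

$$\mathbb E_{\mathcal D,x}\ d_{\rm BL}\Big(\text{law of }w^\top x\text{ under }\mu_j,\ \ \mathcal N\big(\bar w_j^\top x,\ T_jv_j(x)\big)\Big)\to0.$$

*(ii) Let $\psi_n(x,y,\cdot)$ be any measurable functions, bounded by one and 1-Lipschitz in the last argument. Then*

$$\mathbb E_{\mathcal D}\Big|\mathbb E_{x,y}\,\psi_n\big(x,y,(\hat f_j(x))_j\big)-\mathbb E_{x,y,\omega}\,\psi_n\big(x,y,(\mathsf f_j(x))_j\big)\Big|\to0. \tag{9}$$

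The function $\psi_n$ may depend on $x$ in any way. So (9) gives the law of the confidences conditionally on the test point, outside a set of vanishing probability. It also shows that test averages concentrate.

Since the theorem holds along every sequence, the convergence is uniform. The errors are small once $n$ is large and $\eta$ is small, with thresholds depending only on $B$ and the classifiers.

**Theorem 3.3 (Necessity).** *Suppose the inputs satisfy (H1), the spectrum is bounded, and $\eta\not\to0$. Give them independent uniform labels. Then (9) fails for logistic regression at every sufficiently large fixed $\lambda$, whichever states are used in (8).*

Our last theorem treats the well-specified model. Let

$$Z(\omega,v)=\mathbb E\,\sigma_\star(\omega+\sqrt v\,\xi),\qquad \hat q(r,v)=\mathbb E_{\omega\sim\mathcal N(0,r-v)}\frac{(\partial_\omega Z)^2}{Z(1-Z)}.$$

**Theorem 3.4 (Bayes-optimal uncertainty).** *Suppose the inputs have bounded spectrum and satisfy (H1) and (H3), with (H3′) in the probit case. Draw $w_\star\sim\mathcal N(0,I)$ and let $f_\star(x)=\sigma_\star(w_\star^\top x)$. The equation*

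$$V=\Big(I+n\,\mathbb E\big[\hat q(|x|^2,x^\top Vx)\,xx^\top\big]\Big)^{-1} \tag{10}$$

*has a solution $0\preceq V\preceq I$. For any such solution, put $v=x^\top Vx$ and draw $\omega\sim\mathcal N(0,|x|^2-v)$ given $x$. Then, for test functions as in (9),*

$$\mathbb E_x\,\psi_n\big(x,f_\star(x),\hat f_{\rm bo}(x)\big)-\mathbb E\,\psi_n\big(x,\sigma_\star(\omega+\sqrt v\,\xi),Z(\omega,v)\big)\to0$$

*in probability over $(w_\star,\mathcal D)$.*

Appendix A derives (7) rigorously for a regular class of models. Appendix B proves the four theorems.

## 4 Results for uncertainty estimation

### 4.1 Bayes versus oracle uncertainty

In Theorem 3.4, the uncertainty caused by the finite sample is the deterministic function $v(x)$. It can be computed from the input distribution alone. For the probit link, the Bayesian confidence is the normal distribution function at $\omega/\sqrt{\tau^2+v(x)}$. The Bayes error is $\mathbb E\min(\hat f_{\rm bo},1-\hat f_{\rm bo})$, so

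$$\varepsilon_g^{\rm bo}=\frac1\pi\,\mathbb E\arccos\sqrt{\frac{|x|^2-v(x)}{|x|^2+\tau^2}}+o(1). \tag{11}$$

The model of [1], with $x\sim\mathcal N(0,I/d)$ and $n/d=\alpha$, is covered after conditioning on $|x|\le2$, which fails with exponentially small probability. There $v$ is asymptotically constant and (10) becomes $1/v=1+\alpha\hat q(1,v)$. This is the known Bayes-optimal equation [5], with overlap $1-v$.

### 4.2 Logistic regression uncertainty and calibration

Assume $x\ne0$ almost surely, and let $(m,V,Q)$ solve (7) for logistic regression. The predicted joint law has calibration

$$\Delta_p=p-\frac{\mathbb E\big[f_\star(x)\,\mathcal N(\sigma^{-1}(p)\mid m^\top x,\ q(x))\big]}{\mathbb E\big[\mathcal N(\sigma^{-1}(p)\mid m^\top x,\ q(x))\big]}. \tag{12}$$

By (9), this law gives the asymptotic value of $\mathbb E_x[\varphi(\hat f_{\rm erm})(\hat f_{\rm erm}-f_\star)]$ for every Lipschitz $\varphi$.

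Two sources of miscalibration appear. The mean score $m^\top x$ may differ from the true log-odds, and the actual score scatters around it with variance $q(x)$. The off-diagonal entry $q_{\rm bo,erm}(x)$ measures how much of this scatter the Bayesian classifier shares.

### 4.3 Effect of the data distribution

**What remains of Gaussian equivalence.** Suppose in addition that quadratic forms in $\tilde x=S^{-1/2}x$ concentrate:

$$\sup_{\|U\|\le1}\operatorname{Var}(\tilde x^\top U\tilde x)\to0. \tag{13}$$

Write $\Sigma=\mathbb Exx^\top$, $\bar a_j=\mathbb Ea_j^\Theta$, $\bar b_{jk}=\mathbb Eb_{jk}^\Theta$ and $R_j=(I+n\bar a_j\Sigma)^{-1}$. Then, in probability,

$$v_j(x)=\operatorname{tr}(\Sigma R_j)+o(1),\qquad q_{jk}(x)=n\bar b_{jk}\operatorname{tr}(\Sigma R_j\Sigma R_k)+o(1). \tag{14}$$

Indeed, for $u$ bounded in $L^2$, the trace of $U$ against $S^{-1/2}\mathsf M[u-\mathbb Eu]S^{-1/2}$ is $n\operatorname{Cov}(u,\tilde x^\top U\tilde x)=o(n)$. By (16) and (21) below, we may therefore replace $a$ and $b$ by their means in (7), and then apply (13).

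The relations (14) have the Gaussian form. The mean $m_j$, however, still minimises a smoothed risk under the true $P$, and $m_j^\top x$ need not be normal. Under (13), this is the only way in which Gaussian equivalence can fail. Without (13), the variances can depend on the point as well.

**Sparse inputs.** Let $d\asymp n$, and let $x$ have $k$ entries $\pm k^{-1/2}$ with uniform positions and signs. Then $n\,\mathbb E(x^\top x')^4=n/(dk^2)+O(1/d)$. For Lipschitz losses, the theory holds for all labelling rules exactly when $k\to\infty$.

**Generative models and deep features.** Suppose the law of $x$ satisfies (H1) and a Poincaré inequality with constant $C/n$. Suitably scaled bounded Lipschitz images of a Gaussian vector are examples. Then $\|w^\top(x-\mathbb Ex)\|_4\le C|w|/\sqrt n$. This gives (H3′). It also gives (H2) when both classes have probability at least $c$.

**Kernels at every polynomial sample size.** Take a uniformly bounded dot-product kernel on the sphere in $\mathbb R^D$, uniform inputs, and $n\le D^p$. Split a score $w^\top x$ into spherical harmonics of degree at most $p$ and a remainder. The first part has comparable $L^1$, $L^2$ and $L^4$ norms by hypercontractivity [21]. The remainder is at most $B|w|$ and has squared $L^2$ norm $O(|w|^2D^{-p-1})$. Hence $\eta=O(1/n+1/D)$. Hypothesis (H2) also holds whenever the oracle log-odds are tight. Theorem 3.2 thus applies to kernel logistic regression and logistic Gaussian process classification for every such target.

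## 5 Discussion

The exact theory of these classifiers does not depend on Gaussian data. It needs each prediction to be shared among many training points. The scalar order parameters then become functions of the test point.

The results have limits. We give no rate of convergence. The penalty is quadratic, and the endpoints $\lambda=0$ and $\tau=0$ are excluded. For an unbounded spectrum we use (H2), and we have not proved necessity there. Lemma A.3 needs only a strongly log-concave prior, which suggests that other convex penalties can be treated.

## A Cavity derivation of the equations

In the appendices we write $x$ for $yx$, except in B.4 and B.5. This turns scores into margins and leaves $\mathsf M,S,\eta,v,q$ unchanged. We put $t_i=w^\top x_i$, and drop $j$ when only one classifier is involved.

The assumptions on the loss give

$$t\ell'(t)\ge\ell(t)-\ell(0),\qquad \ell'^2\le2L\ell,\qquad t_-\le\ell(t)/|\ell'(0)|. \tag{15}$$

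Cauchy–Schwarz, $\mathsf M[1]\preceq S$ and (H1) give

$$|n\mathbb E[ux]|_{S^{-1}}\le\sqrt n\,\|u\|_2,\qquad \mathbb E|x^\top Ux|\le\tfrac1n\|S^{1/2}US^{1/2}\|_*,\qquad \|S^{-1/2}\mathsf M[u]S^{-1/2}\|_*\le nB^2\|u\|_1. \tag{16}$$

We use four standard facts.

- **(F1)** [22] If $\mu\propto e^{-H/T}$ with $\nabla^2H\succeq I$, then $\operatorname{Var}_\mu\phi\le T\mu|\nabla\phi|^2$, $\ \mu e^{\phi-\mu\phi}\le e^{T\operatorname{Lip}(\phi)^2/2}$, and $W_2^2(\mu',\mu)\le2T\,\mathrm{KL}(\mu'\|\mu)$.
- **(F2)** [23] Let $\mathcal D$ be a Poisson process of intensity $nP$, and let $x\sim P$ be independent. Then $\mathbb E\sum_iF(x_i,\mathcal D)=n\,\mathbb EF(x,\mathcal D+\delta_x)$ and $\operatorname{Var}F(\mathcal D)\le n\,\mathbb E\big(F(\mathcal D+\delta_x)-F(\mathcal D)\big)^2$.
- **(F3)** [24] If $\varphi$ is 1-Lipschitz, then $\mathbb E\sup_{|w|\le r}\big[\mathbb E_x\varphi(w^\top x)-\frac1n\sum_i\varphi(t_i)\big]\le2Br/\sqrt n$.
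- **(F4)** [24] Every norm of a Gaussian vector $X$ satisfies $\mathbb E\|X\|^4\le C(\mathbb E\|X\|)^4$, with $C$ universal.

### A.1 Preliminary bounds

**Lemma A.1.** *The mean of $\nu_{\omega,v}$ is $p=\omega-vg$, and*

$$\operatorname{Cov}_\nu(\ell',t)=Tvg',\qquad \operatorname{Var}_\nu t=Tv(1-vg'),\qquad g<0,\qquad 0<g'\le\frac L{1+Lv}.$$

*Both $g$ and $g'$ are jointly continuous in $(\omega,v,T,\ell)$, for locally uniform $C^2$ convergence of $\ell$. If only $\ell''\ge0$, the same holds with $g'\ge0$.*

*Proof.* The identities follow by integrating by parts and differentiating in $\omega$. The upper bound on $g'$ follows from $\operatorname{Cov}_\nu(\ell',t)\le L\operatorname{Var}_\nu t$.

For continuity, let $p_0+v\ell'(p_0)=\omega$. Write $t=p_0+\sqrt{Tv}\,\zeta$ and $h_r=\ell''(p_0+r\sqrt{Tv}\,\zeta)$. Then $\zeta$ has density proportional to $\exp\big(-\zeta^2/2-v\zeta^2\int_0^1(1-r)h_r\,dr\big)$, and $g'=\operatorname{Cov}\big(\zeta\int_0^1h_r\,dr,\zeta\big)$. Dominated convergence applies. At $Tv=0$ the formula gives $g'=\ell''(p_0)/(1+v\ell''(p_0))$, as it should. ∎

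**Lemma A.2.** *Take any $N$ samples. Let $w_E$ be the projection of $w$ on their span $E$, and let $\Xi=\sum_i\ell'(t_i)x_i$. Then*

$$\mu|w_E|^2+\sum_i\mu\,\ell(t_i)\le N(\ell(0)+1),\qquad \mu|\Xi|^2\le CN.$$

*In particular $|\bar w|^2\le CN$.*

*Proof.* The component orthogonal to $E$ is an independent centred Gaussian. Integration by parts on $E$ gives $\mu(w_E^\top\nabla H)=T\dim E$, so (15) yields the first bound. It also gives $\mu|w_E+\Xi|^2=T\mu(\Delta_EH)\le N(1+LB^2)$, which yields the second. ∎

### A.2 Gaussianity of the cavity fields

Call a model *regular* if:

- the data form a Poisson process of intensity $nP$;
- all $T_j>0$, and the losses are Lipschitz, with $\ell''\ge0$ allowed;
- (H1) and (H3) hold, and the spectrum is bounded.

The rest of this appendix concerns regular models. In such a model $n\,\mathbb E(x^\top x')^2\le C$. Cauchy–Schwarz for $k=3$, and (H1) for $k>4$, then give

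$$n\,\mathbb E|x^\top x'|^k\to0\qquad\text{for every }k\ge3. \tag{17}$$

Given the data, draw a fixed number of independent *replicas* from each $\mu_j$, and stack them in a vector $W$. Constants may depend on the number of replicas.

**Lemma A.3 (Averaged Poincaré inequality).** *The unconditional law of $W$ satisfies $\operatorname{Var}\phi(W)\le C_P\,\mathbb E|\nabla\phi(W)|^2$, with $C_P$ independent of $n$ and $d$.*

*Proof.* Let $\mu$ be the law of $W$ given the data. Adding a sample $x$ multiplies $\mu$ by $\rho_x=e^{-h_x}/\mu(e^{-h_x})$, where $h_x$ is the sum of $\ell_j(w^\top x)/T_j$ over the replicas. This function is $C$-Lipschitz, so $\mu(\rho_x^2)\le C$ by (F1) and Jensen's inequality.

The added sample changes $\mu(\phi)$ by $u(x)=\operatorname{Cov}_\mu(\phi,\rho_x)$. Put $\Psi=n\,\mathbb E_x[u\rho_x]$, a function of $W$. Its gradient in one replica is $-n\,\mathbb E_x[u\rho_x\ell_j'\,x]/T_j$. By (F1) and (16),

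$$\operatorname{Var}_\mu\Psi\le Cn\,\mathbb E_x[u^2\mu(\rho_x^2)]\le Cn\|u\|_2^2.$$

Since $n\|u\|_2^2=\operatorname{Cov}_\mu(\phi,\Psi)$, Cauchy–Schwarz gives $n\|u\|_2^2\le C\operatorname{Var}_\mu\phi$. By (F2) and (F1),

$$\operatorname{Var}\phi(W)=\mathbb E\operatorname{Var}_\mu\phi+\operatorname{Var}\mu(\phi)\le C\,\mathbb E\operatorname{Var}_\mu\phi\le C\,\mathbb E|\nabla\phi|^2.\qquad∎$$

**Lemma A.4 (Vanishing cumulants).** *Let $k\ge3$, and let $U_1,\dots,U_k$ be deterministic linear maps of norm at most one. The joint cumulant of $W^\top U_1x,\dots,W^\top U_kx$, computed at fixed $x$, tends to zero in $L^1(P)$.*

*Proof.* Define the Appell tensors $\mathcal A_r$ by the power series

$$\frac{e^{h^\top W}}{\mathbb Ee^{h^\top W}}=\sum_{r\ge0}\frac{\langle h^{\otimes r},\mathcal A_r(W)\rangle}{r!}.$$

They are centred for $r\ge1$. For a symmetric tensor $\mathsf T$, we have $\partial_e\langle\mathsf T,\mathcal A_r\rangle=r\langle\mathsf T(e,\cdot),\mathcal A_{r-1}\rangle$. Lemma A.3 and induction give

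$$\mathbb E\langle\mathsf T,\mathcal A_r\rangle^2\le C_P^r\,(r!)^2\,\|\mathsf T\|_F^2.$$

Expanding $\nabla_h\log\mathbb Ee^{h^\top W}$ shows that the $k$-th cumulant tensor of $W$ is $\kappa_k=\mathbb E[W\otimes\mathcal A_{k-1}]$. Integrate by parts given the data, using $\nabla H=w+\Xi$ in each replica. The derivative term is linear in $\mathcal A_{k-2}$, so it has mean zero. Hence $\kappa_k=-\mathbb E[\Xi\otimes\mathcal A_{k-1}]$, with the vectors $\Xi$ stacked. Cauchy–Schwarz in each coordinate of $\Xi$, followed by Lemma A.2, gives

$$\|\kappa_k\|_F^2\le C_k\,\mathbb E|\Xi|^2\le C_k'\,n.$$

Let $\varsigma(x)$ be the sign of the cumulant in the statement. Its mean absolute value is

$$\big\langle\kappa_k,(U_1\otimes\dots\otimes U_k)\,\mathbb E[\varsigma\,x^{\otimes k}]\big\rangle\le\|\kappa_k\|_F\,\big(\mathbb E|x^\top x'|^k\big)^{1/2}.$$

This tends to zero by (17). ∎

### A.3 Closing the equations

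The true moments define a state $\tilde\Theta$:

$$\tilde m_j=\mathbb E\bar w_j,\qquad \tilde V_j=T_j^{-1}\,\mathbb E\operatorname{Cov}_{\mu_j}(w),\qquad \tilde Q_{jk}=\operatorname{Cov}(\bar w_j,\bar w_k).$$

**Proposition A.5.** *In a regular model, both conclusions of Theorem 3.2 hold with $\tilde\Theta$ in place of $\Theta$. Moreover, let $\gamma,a,b$ be the averages (6) of $\tilde\Theta$, and put $V_j=(I+\mathsf M[a_j])^{-1}$. Then*

$$|\tilde m_j+n\mathbb E[\gamma_jx]|=o(\sqrt n),\qquad \|\tilde V_j-V_j\|_*+\|\tilde Q_{jk}-V_j\mathsf M[b_{jk}]V_k\|_*=o(n).$$

*Proof.* **Step 1: the law at a test point.** Fix matrices $U=U_n$ with $\|U\|\le1$. Let $\pi_j$ be the law under $\mu_j$ of

$$(t,Y)=\big(w^\top x,\ (w-\tilde m_j)^\top Ux\big).$$

Consider these pairs over all replicas. By Lemma A.4 and a diagonal argument, there are sets of $x$, of probability tending to one, on which each joint cumulant of order at least three tends to zero uniformly. The covariances are bounded by Lemma A.3, and $\|\tilde m_j^\top x\|_2\le C$ by Lemma A.2.

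Take $x=x_n$ in these sets with $\tilde m_j^\top x$ bounded. Pass to a subsequence along which means and covariances converge. By the method of moments, the replicas converge to a Gaussian array.

Expectations of products over replicas are the moments of the random measures $\pi_j$. Hence $(\pi_j)_j$ converges in law to Gaussian measures with deterministic covariances and jointly Gaussian centres $(\omega_j,\bar Y_j)$. Up to $o(1)$, $\omega$ has the law (5) for $\tilde\Theta$, $\bar Y$ is centred, and

$$\operatorname{Var}_{\pi_j}t=T_j\tilde v_j,\qquad \operatorname{Cov}_{\pi_j}(t,Y)=T_j\,x^\top\tilde V_jUx,\qquad \operatorname{Cov}(\omega_j,\bar Y_k)=x^\top\tilde Q_{jk}Ux.$$

By (F1), the $\pi_j$ are uniformly sub-Gaussian about their means. So their means converge too, as do their integrals of continuous functions of at most exponential growth. This proves (i), and it proves (ii) in expectation over $\mathcal D$.

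**Step 2: concentration.** In the test average in (9), replace each $\hat f_j$ by an average over $r$ replicas. This costs $O(r^{-1/2})$ in $L^1$. The result is an $O(n^{-1/2})$-Lipschitz function of $W$, so its variance tends to zero by Lemma A.3. Letting $n\to\infty$ and then $r\to\infty$ proves (ii).

**Step 3: adding a sample.** Let $\mu_j^x\propto e^{-\ell_j(t)/T_j}\mu_j$. For the limiting Gaussian measure, regress $Y$ on $t$ and use Lemma A.1. With $u=x^\top\tilde VUx$, this gives

$$\mu^x(\ell')=g,\qquad \operatorname{Cov}_{\mu^x}(\ell',Y)=Tug',\qquad \mu^x(Y)=\bar Y-ug.$$

Before the limit, the first two quantities and $\mu^x(Y)-\mu(Y)$ are uniformly bounded, and $\mathbb E\mu(Y)^2\le C$. Their expectations therefore converge. Gaussian integration by parts in $\bar Y$ gives, with errors in $L^2(P)$,

$$\begin{aligned}
\mathbb E_{\mathcal D}\,\mu_j^x(\ell_j')&=\gamma_j+o(1),\\
\mathbb E_{\mathcal D}\operatorname{Cov}_{\mu_j^x}(\ell_j',Y)&=T_ja_j\,x^\top\tilde V_jUx+o(1),\\
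\mathbb E_{\mathcal D}\big[\mu_j^x(\ell_j')\,\mu_k^x(Y)\big]&=a_j\,x^\top\tilde Q_{jk}Ux-b_{jk}\,x^\top\tilde V_kUx+o(1).
\end{aligned} \tag{18}$$

**Step 4: the equations.** Integration by parts gives $\bar w=-\mu(\Xi)$ and $\operatorname{Cov}_\mu(w)=TI-\operatorname{Cov}_\mu(\Xi,w)$. By (F2),

$$\begin{aligned}
\tilde m_j&=-n\,\mathbb E[\mu_j^x(\ell_j')\,x],\\
\operatorname{tr}U(\tilde V_j-I)&=-nT_j^{-1}\,\mathbb E\operatorname{Cov}_{\mu_j^x}(\ell_j',Y),\\
\operatorname{tr}U\tilde Q_{jk}&=-n\,\mathbb E\big[\mu_j^x(\ell_j')\,\mu_k^x(Y)\big].
\end{aligned}$$

Insert (18). The claim on $\tilde m_j$ follows from (16). Since the sequence $U_n$ was arbitrary,

$$\|V_j^{-1}\tilde V_j-I\|_*+\|V_j^{-1}\tilde Q_{jk}-\mathsf M[b_{jk}]\tilde V_k\|_*=o(n).$$

The remaining claims follow because $\|V_j\|\le1$ and $\|\mathsf M[b_{jk}]\|\le C$. ∎

## B Proof of theorems

### B.1 Stability of the equations

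For quantities indexed by $0$ and $1$, write $\Delta F=F_1-F_0$.

**Lemma B.1.** *For any $(\omega_0,v_0)$ and $(\omega_1,v_1)$ with $v_0,v_1>0$,*

$$D:=\Delta g\,\Delta p+\tfrac T2\,\Delta(vg')\,\Delta\log v\ \ge0.$$

*Proof.* At $T=0$ we have $g=\ell'(p)$, and the claim is convexity of $\ell$. Otherwise replace $(\ell,v)$ by $(\ell/T,Tv)$, so that $T=1$.

Write $\nu=e^{-\Phi}$, with $\Phi''\ge1/v$. We first show that every polynomial $f$ satisfies

$$\operatorname{Var}_\nu f\le v\big[(\nu f')^2+\tfrac12\operatorname{Var}_\nu f'\big]. \tag{19}$$

Let $k$ be the solution of $\Phi'k-k'=f-\nu f$ with polynomial growth. Integration by parts and the Poincaré inequality give

$$\operatorname{Var}f=\nu(k'^2+\Phi''k^2)\ge v^{-1}\big[2\operatorname{Var}k+(\nu k)^2\big].$$

Also $\operatorname{Var}f=\nu(f'k)=\operatorname{Cov}(f',k)+\nu f'\,\nu k$. Cauchy–Schwarz now gives (19).

By Lemma A.1, $(p,\log v)$ are global coordinates with range $\mathbb R^2$. Move along the segment between the two points, and put $\theta=\Delta\log v$. Up to a constant, the derivative of $\log\nu$ along the segment is

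$$\chi=z(t-p)+\frac{\theta(t-p)^2}{2v}$$

for some scalar $z$. Let $\varrho=\operatorname{Var}_\nu t$. Then $\dot p=\operatorname{Cov}(\chi,t)$, $\dot\varrho=\operatorname{Cov}(\chi,(t-p)^2)$ and $\dot g=z-\dot p/v$. Since $vg'=1-\varrho/v$,

$$\dot g\,\dot p+\tfrac\theta2\,(vg')^{\displaystyle\cdot}=2z\dot p-\frac{\dot p^2}v-\operatorname{Var}\chi+\frac{\theta^2\varrho}{2v}.$$

Applying (19) to $\chi-\dot g\,t$ shows that this is at least $\varrho\dot g^2\ge0$. Integrate along the segment. ∎

Assume now the hypotheses of Theorem 3.2. A sequence of states is *bounded* if $|m_j|_S^2+\operatorname{tr}SQ_{jj}\le Cn$. Two sequences are *equivalent*, written $\Theta\simeq\Theta'$, if their functions $m_j^\top x$, $v_j$ and $q_{jk}$ differ by $o(1)$ in $P$-probability.

**Lemma B.2.** *A bounded sequence satisfies $\mathbb E\omega_j^2+\mathbb Eg_j^4\le C$ and $\mathsf M[b_{jj}^\Theta]\preceq CS$. The variables $1/a_j^\Theta$ and $1/b_{jj}^\Theta$ are tight. For equivalent bounded sequences, $\gamma$ and $a$ differ by $o(1)$ in $L^2$, and $b$ by $o(1)$ in $L^1$.*

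*Proof.* Write $\omega=X^\top x$ with $X\sim\mathcal N(m,Q)$. Then $\mathbb E|X|_S^2\le Cn$, which bounds $\mathbb E\omega^2$.

For a Lipschitz loss, $g$ is bounded, and the other two bounds are immediate. Otherwise $|g|\le C(1+|\omega|)$, and (H3′) with (F4) gives $\mathbb E\omega^4\le C$. In that case

$$w^\top\mathsf M[b^\Theta]w\le n\|b^\Theta\|_2\|w^\top x\|_4^2\le C|w|_S^2.$$

The remaining statements follow from Lemma A.1, tightness and uniform integrability. ∎

An *approximate solution* is a bounded sequence of states with $V_j=(I+\mathsf M[a_j])^{-1}$ and $Q_{jk}=V_j\mathsf M[b_{jk}]V_k$. The weights must satisfy $0\le a_j\le C$, $(b_{jk})\succeq0$, $\mathsf M[b_{jj}]\preceq CS$, and

$$\|a_j-a_j^\Theta\|_2+\|b_{jk}-b_{jk}^\Theta\|_1+n^{-1/2}\big|m_j+n\mathbb E[\gamma_j^\Theta x]\big|_{S^{-1}}\to0. \tag{20}$$

**Proposition B.3.** *If $\Theta_0$ is a bounded sequence of exact solutions and $\Theta_1$ is an approximate solution, then $\Theta_0\simeq\Theta_1$.*

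*Proof.* Steps 1–4 concern a single classifier. The point $x=0$ contributes nothing and is ignored.

**Step 1: matrix bounds.** By Lemma B.2 and (20), there is $c>0$ with $P(a<c)\le1/(4B^2)$ for large $n$. Then (H2) gives

$$\|w^\top x\|_2\le B\|w^\top x\,\mathbf 1_{a\ge c}\|_2+\tfrac12\|w^\top x\|_2+B|w|/\sqrt n.$$

Hence both states satisfy

$$cS^{-1}\preceq V\preceq CS^{-1},\qquad Q\preceq CS^{-1}. \tag{21}$$

In particular $s=\sqrt q$, $v$ and $\Delta\log v$ are uniformly bounded.

**Step 2: a monotonicity inequality.** Couple the scores by $\omega_i=m_i^\top x+s_i\xi$. Put $\beta=\sqrt b$, $\phi(x)=\beta(x)Vx$ and $R=V_0^{-1/2}V_1V_0^{-1/2}$. We claim that

$$n\,\mathbb ED+|\Delta m|^2+n\,\mathbb E|\Delta\phi|^2+\tfrac T2\operatorname{tr}\big[V_0(R-I)\log R\big]\le o(n). \tag{22}$$

All four terms are nonnegative.

To prove (22), use $p=\omega-vg$, Gaussian integration by parts, and $\mathbb E_\xi[g_0g_1]\le(\mathbb E_\xi g_0^2\,\mathbb E_\xi g_1^2)^{1/2}$. With (20) and Step 1, these give

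$$n\,\mathbb E[\Delta g\Delta p]\le-|\Delta m|^2+n\,\mathbb E[\Delta(as)\Delta s]-n\,\mathbb E[\Delta\beta\,\Delta(v\beta)]+o(n).$$

Now $v\beta=x^\top\phi$ and $\beta x=\phi+\mathsf M[a]\phi$. Let $s_{01}(x)=n\,\mathbb E_{x'}[x^\top\phi_0(x')\,x^\top\phi_1(x')]$, which is at most $s_0s_1$. Then

$$\begin{aligned}
n\,\mathbb E[\Delta\beta\,\Delta(v\beta)]&=n\,\mathbb E|\Delta\phi|^2+n\,\mathbb E\big[a_0(s_0^2-s_{01})+a_1(s_1^2-s_{01})\big]\\
&\ge n\,\mathbb E|\Delta\phi|^2+n\,\mathbb E[\Delta(as)\Delta s].
\end{aligned}$$

For the second part of $D$, put $e=V_0^{1/2}x$. The function $r\mapsto\log e^\top R^re$ is convex, so

$$\frac{e^\top(\log R)e}{v_0}\le\Delta\log v\le\frac{e^\top(R\log R)e}{v_1}.$$

Moreover $n\mathbb E[a_0ee^\top]=I-V_0$ and $n\mathbb E[a_1ee^\top]=R^{-1}-V_0$. Therefore

$$n\,\mathbb E[\Delta(va)\Delta\log v]\le-\operatorname{tr}\big[V_0(R-I)\log R\big].$$

Replacing $a$ by $a^\Theta$ costs $o(n)$. Adding the estimates proves (22).

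**Step 3: the variances.** Suppose $0\preceq N\preceq CS^{-1}$ and $\operatorname{tr}N=o(n)$. At most $nB^2/K$ eigenvalues of $\mathsf M[1]$ exceed $K$. Working in its eigenbasis,

$$\mathbb E\,x^\top Nx\le \frac Kn\operatorname{tr}N+\frac{CB^2}K\quad\text{for every }K,$$

so $\mathbb E\,x^\top Nx\to0$.

Apply this to $N=n\mathbb E[\Delta\phi\,\Delta\phi^\top]\preceq2(Q_0+Q_1)$. Since $(\Delta s)^2\le x^\top Nx$, we get $\Delta s\to0$.

If $T>0$, apply it to $N=V_0^{1/2}(R-I)^2V_0^{1/2}$. Its trace is $o(n)$ by (22), because $R\preceq CI$. Since $(\Delta v)^2\le B^2x^\top Nx$, we get $\Delta v\to0$.

If $T=0$, then $\mathbb ED\to0$, strict convexity and tightness give $\Delta p\to0$ in probability. Hence $\Delta g\to0$, and $\Delta\beta\to0$ by uniform integrability. Also $\Delta(v\beta)=x^\top\Delta\phi\to0$. As $\beta$ is bounded below in probability, again $\Delta v\to0$.

**Step 4: the means.** Put $\Gamma(u)=\mathbb E_\xi\,g(u+s_0\xi,v_0)$. By Step 3, Lemma B.2 and (20),

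$$\mathbb E\big[(\Gamma(m_1^\top x)-\Gamma(m_0^\top x))\,\Delta m^\top x\big]=-|\Delta m|^2/n+o(1).$$

The integrand is nonnegative, and $\Gamma'$ is bounded below on compact sets. So $\Delta m^\top x\to0$ in probability.

**Step 5: the cross terms.** Fix $j\ne k$. In this step $a,v,V$ refer to $\Theta_0$. We already know that $\|\Delta a_j\|_1\to0$ for every $j$. The resolvent identity, (16) and (21) then give, with error in $L^1$,

$$\Delta q_{jk}(x)=n\,\mathbb E_{x'}\big[\Delta b_{jk}(x')\,x^\top V_jx'\,x^\top V_kx'\big]+o(1).$$

Since $V_j\mathsf M[a_j]V_j\preceq V_j$, Cauchy–Schwarz in $x$ yields

$$\mathbb E\big[\sqrt{a_ja_k}\,|\Delta q_{jk}|\big]\le\mathbb E\big[\sqrt{v_jv_k}\,|\Delta b_{jk}|\big]+o(1).$$

In $b_{jk}^{\Theta_1}$, replace the marginal parameters by those of $\Theta_0$, and clip the covariance to its admissible range. This costs $o(1)$ in $L^1$. At fixed marginals, the derivative of $\mathbb E_\omega[g_jg_k]$ in the covariance is $\mathbb E_\omega[g_j'g_k']$. By Lemma A.1, $v_j\mathbb E_\omega g_j'^2\le\vartheta a_j$, where $\vartheta=LB^2/(1+LB^2)<1$. Thus

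$$\mathbb E\big[\sqrt{v_jv_k}\,|\Delta b_{jk}|\big]\le\vartheta\,\mathbb E\big[\sqrt{a_ja_k}\,|\Delta q_{jk}|\big]+o(1).$$

The two inequalities and Lemma B.2 give $\Delta q_{jk}\to0$ in probability. ∎

### B.2 Proof of Theorem 3.1

**An a priori bound.** For a solution of (7),

$$n\,\mathbb E[gp]=-|m|^2+\operatorname{tr}(\mathsf M[a]Q)-\operatorname{tr}(V\mathsf M[b])=-|m|^2-\operatorname{tr}Q.$$

Also $gp=\nu(t\ell')-Tvg'\ge\nu(\ell)-\ell(0)-1$. Hence

$$|m|^2+\operatorname{tr}Q+n\,\mathbb E\nu(\ell)\le n(\ell(0)+1). \tag{23}$$

**Existence.** States form a closed convex set in a finite-dimensional space. Replace $n$ by $rn$ in (7), with $r\in[0,1]$. The right-hand sides define a continuous family of self-maps of this set, and the map at $r=0$ is constant. By (23), all fixed points lie in one bounded set. The Leray–Schauder theorem [25, Theorem 11.6], applied after the nearest-point projection onto states, gives a fixed point at $r=1$.

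**Uniqueness.** For two exact solutions, (22) holds with right-hand side zero. Step 1 is not needed, since it served only to bound errors. So $m$ and $\phi$ agree, and hence so does $Q=n\mathbb E\phi\phi^\top$.

If $T>0$, then $R=I$. If $T=0$, then $D=0$ forces $p$, $g$ and $\beta>0$ to agree. Then $v=x^\top\phi/\beta$ agrees, and so do $a$ and $V$.

Finally, Step 5 without error terms gives $\Delta q_{jk}=0$ almost surely, and therefore $\Delta Q_{jk}=0$. ∎

Under (H2) the solutions form a bounded sequence. Indeed $\omega_-\le p_-+B^2|g|$, so (15) and (23) give $\mathbb E\omega_-\le C$. Applying (H2) to $X\sim\mathcal N(m,Q)$ gives $\mathbb E|X|_S\le C\sqrt n$. Then (F4) gives $\mathbb E|X|_S^2\le Cn$.

### B.3 Proof of Theorem 3.2

We reach a regular model by four successive changes, with parameters $\theta=(\epsilon,T',K)$, where $\epsilon,T',1/K\in(0,1]$.

1. Replace the penalty by $\frac12w^\top S_\epsilon w$, where $S_\epsilon=I+\epsilon\mathsf M[1]$.
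2. Replace each zero temperature by $T'$.
3. Replace each non-Lipschitz loss by $\ell_K$. It equals $\ell$ on $[-K,\infty)$, and $\ell_K''$ is $\ell''$ times a continuous cutoff in $[0,1]$ that vanishes below $-K-1$.
4. Use the first $N\sim\mathrm{Poisson}(n)$ terms of the same independent sequence of samples.

In the *whitened* coordinates $(S_\epsilon^{1/2}w,S_\epsilon^{-1/2}x)$ the penalty is standard, (H1) holds, and $\mathsf M[1]\preceq I/\epsilon$. By (2), $n\,\mathbb E(x^\top x')^4\le\epsilon^{-4}\eta$ in these coordinates. The resulting model is regular.

We need a coupling. Two measures of the type (3), with energies $H,H'$ and a common temperature, admit a coupling with

$$\mathbb E\big[(\nabla H(w)-\nabla H'(w'))^\top(w-w')\big]=0. \tag{24}$$

At $T=0$ this is trivial. Otherwise run the two stationary Langevin diffusions with the same Brownian motion. The integrand is $-\frac12\frac{d}{dt}|w-w'|^2$, so any limit of the time-averaged joint laws satisfies (24).

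**Lemma B.4.** *Consider the original model or any of its modifications, with a fixed number $N$ of samples. With $C$ independent of $\theta$,*

$$\mathbb E\|\bar w^\top x\|_2+\mathbb E\mu|t_i|\le C\big(1+\sqrt{N/n}\big). \tag{25}$$

*Proof.* Apply (24) to the models with and without sample $i$, in whitened coordinates if change 1 has been made. Strong convexity and (15) give

$$|\bar w-\bar w_{-i}|^2\le B^2\mu\,\ell'(t_i)^2\le2LB^2\mu\,\ell(t_i).$$

By Lemma A.2 and exchangeability, $\mathbb E\mu\,\ell(t_i)\le C$. So (15) gives $\mathbb E(\bar w_{-i}^\top x_i)_-\le C$, for every sample size.

The left-hand side is a test quantity. Hence (H2) and Lemma A.2 bound the first term in (25). The second term is bounded by the first at sample size $N-1$, the last display, and $\operatorname{Var}_\mu t_i\le B^2$. ∎

Let $\mathsf d(\mu,\mu')$ be the infimum, over couplings, of $\mathbb E\min(1,|(w-w')^\top x|)$, where $x\sim P$ is independent.

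**Lemma B.5.** *For each $\delta>0$ there is $\theta$, with $\epsilon,T',1/K\le\delta$, whose modified measures satisfy $\limsup_n\mathbb E\,\mathsf d(\mu_j,\mu_j^\theta)\le\delta$ for all $j$.*

*Proof.* **Change 1.** Given the data, (24) and the inequality $u'(u-u')\le u^2/4$ give

$$\mathbb E\Big[|w-w'|^2+\sum_i\big(\ell'(t_i)-\ell'(t_i')\big)(t_i-t_i')\Big]\le\frac{\epsilon n}4\big(\|\bar w^\top x\|_2^2+B^2\big).$$

By (25), the bracket is at most $\sqrt\epsilon\,n$ with probability tending to one as $\epsilon\to0$, uniformly in $n$.

The margins $t_i$ are tight and $\ell''>0$. Therefore $\frac1n\sum_i\min(1,|t_i-t_i'|)$ tends to zero in probability as $\epsilon\to0$, again uniformly. Fact (F3), on the ball of radius $\epsilon^{1/4}\sqrt n$, transfers this to the test point at cost $2B\epsilon^{1/4}$.

Now fix $\epsilon$ and use whitened coordinates. There $\|(w-w')^\top x\|_2^2\le|w-w'|^2/(\epsilon n)$.

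**Change 2.** Let $\hat w$ be the minimiser. Integration by parts on the span $E$ and strong convexity give $\mu|w_E-\hat w|^2\le T'n$. The orthogonal component adds at most $T'B^2$ to the squared error at a test point. Both are negligible for small $T'$.

**Change 3.** We have $0\le\ell-\ell_K\le Lt_-^4/(2K^2)$. Let $\mu_K$ be the measure with loss $\ell_K$. Since its partition function is the larger one, (F1) gives

$$W_2^2(\mu_K,\mu)\le2\sum_i\mu_K(\ell-\ell_K)(t_i)\le\frac L{K^2}\sum_i\mu_K(t_i)_-^4.$$

The weight $e^{-\ell_K(t_i)/T}$ increases with $t_i$. Removing sample $i$ can therefore only increase the mean of $(t_i)_-^4$. By (H3′), Lemma A.2 and (F1), the expectation of that leave-one-out mean is at most $C_\epsilon$. So $\mathbb EW_2^2\le C_\epsilon n/K^2$, which is negligible for large $K$.

**Change 4.** Let $J$ be the set of added or removed samples. By (24), the mean of $|w-w'|^2$ is at most

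$$C_\theta\,\mathbb E\sum_{i,k\in J}|x_i^\top x_k|\le C_\theta'\big(\mathbb E|J|+n^{-1/2}\,\mathbb E|J|^2\big)=O(\sqrt n).\qquad∎$$

**End of the proof.** Fix $\theta$. Let $\tilde\Theta$ be the state of true moments of the regular model, written in the original coordinates.

This state is bounded, with a constant independent of $\theta$ once $n$ is large. Indeed, $\|w^\top x\|_2$ has mean at most $C$ by (25) and (F1), and variance $O_\theta(1/n)$ by Lemma A.3. Together with Lemma A.2, this gives $\mathbb E|\bar w|_S^2\le Cn$.

Let $\gamma^\theta,a^\theta,b^\theta$ be the averages (6) of $\tilde\Theta$ for the modified channels. Define a state $\Theta_1$ with means $\tilde m_j$ and weights $a_j=a_j^\theta+\epsilon$ and $b_{jk}=b_{jk}^\theta$. By Proposition A.5 and (16), $\Theta_1\simeq\tilde\Theta$ and $\Theta_1$ is bounded in the same way. Moreover

$$\big|\tilde m_j+n\mathbb E[\gamma_j^\theta x]\big|_{S^{-1}}\le\epsilon|\tilde m_j|_S+o(\sqrt n).$$

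As $(\epsilon,T',1/K)\to0$, the modified $g$ and $g'$ converge locally uniformly to the original ones. The moment bounds of Lemma B.2 hold uniformly for them. Hence the upper limit in $n$ of the residual (20) tends to zero.

Choose $\theta_l$ from Lemma B.5 with $\delta=1/l$. Let $l=l(n)$ grow so slowly that every error vanishing at fixed $l$ still vanishes. Then $\Theta_1$ is an approximate solution, and Proposition B.3 gives $\tilde\Theta\simeq\Theta_1\simeq\Theta$.

Equivalent states give the same predictions up to $o(1)$, and $T'\tilde v\le T'B^2\to0$. Proposition A.5 therefore proves (i) and (ii) for the modified measures, with the state $\Theta$.

Lemma B.5 transfers both statements to the original measures. For (i), the two scores are close in probability and have variances at most $B^2$ given $(\mathcal D,x)$, so their means are close too. ∎

### B.4 Proof of Theorem 3.3

Pass to a subsequence with $n\,\mathbb E(x^\top x')^4\ge c$, and put $u=\sum_iy_ix_i$. Up to a constant, the objective is

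$$\tfrac12\Big|w-\frac u{2\lambda}\Big|^2+\frac1\lambda\sum_i\log\cosh\frac{w^\top x_i}2.$$

Comparing the minimiser $\hat w$ with $u/(2\lambda)$ gives $|2\lambda\hat w-u|^2\le(4\lambda)^{-1}\sum_i(u^\top x_i)^2$. Each term in the sum has bounded mean. Therefore

$$\mathbb E(2\lambda\hat w^\top x-u^\top x)^2\le C/\lambda.$$

Given $x$, the variable $u^\top x$ is a sum of independent, bounded, symmetric terms with bounded total variance. Its sixth moment is at most $C$. Its fourth cumulant is $n\,\mathbb E_{x'}(x^\top x')^4-O(1/n)$. This is bounded above and has mean at least $c/2$, so it exceeds $c/4$ on a set of $x$ with probability bounded below.

Laws with sixth moment at most $C$ and fourth cumulant at least $c/4$ form a weakly compact set containing no Gaussian. This set is at a positive $d_{\rm BL}$ distance from the Gaussian laws, and the distance does not depend on $\lambda$.

For large $\lambda$, the conditional law of $2\lambda\hat w^\top x$ is thus tight and bounded away from all Gaussian laws, on a set of $x$ with probability bounded below. Since $\sigma$ is a homeomorphism onto $(0,1)$, this contradicts (9). ∎

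### B.5 Proof of Theorem 3.4

Brouwer's theorem gives a solution of (10). Let $A=\mathsf M[\hat q]=V^{-1}-I$. Given $w_\star$, consider the state

$$\Theta_\star:\qquad m=(I-V)w_\star,\qquad V,\qquad Q=V-V^2=VAV.$$

We show that it is equivalent to an approximate solution.

**Averages over the teacher.** Fix $x$, and put $z=w_\star^\top x$, $u=m^\top x$ and $\omega=u+\sqrt q\,\xi$. Over $(w_\star,\xi)$,

$$\operatorname{Var}\omega=\operatorname{Cov}(\omega,z)=|x|^2-v.$$

So $z\mid\omega\sim\mathcal N(\omega,v)$, and the label has conditional law $Z(y\omega,v)$. Here $g=-Z'/Z$, and $Z''$ is odd. It follows that $a^{\Theta_\star}$ and $b^{\Theta_\star}$ both have mean $\hat q$ over $(w_\star,y)$.

In particular $\hat q\le L$, so $\operatorname{tr}(I-V)\le\operatorname{tr}A\le Cn$. Hence $\Theta_\star$ is bounded with probability tending to one.

**Concentration.** Let $\varphi(z,u,v,q)$ be continuous with polynomial growth. We claim that

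$$\mathbb E_{w_\star}\big\|\mathsf M[\varphi]-\mathbb E_{w_\star}\mathsf M[\varphi]\big\|_F^2=o(n). \tag{26}$$

For smooth $\varphi$ with compact support, the Gaussian Poincaré inequality bounds the left side by $Cn^2\,\mathbb E|x^\top x'|^3$. This is $o(n)$ by (17).

For general $\varphi$, note that $n\,\mathbb E(x^\top Ux)^2\le C\|U\|_F^2$. By duality, $\|\mathsf M[\varphi]\|_F^2\le Cn\|\varphi\|_2^2$. Approximation in $L^2$ now proves (26).

Thus $\mathsf M[a^{\Theta_\star}]$ and $\mathsf M[b^{\Theta_\star}]$ are within $o(\sqrt n)$ of $A$ in Frobenius norm, in probability.

**The mean equation.** Its residual is $F(w_\star)=m+n\,\mathbb E_x[hx]$, where

$$h=\sum_{y=\pm1}y\,\sigma_\star(yz)\,\mathbb E_\xi\,g(y\omega,v).$$

The map $F$ is odd, so $\mathbb EF=0$. Conditioning on $\omega$ gives $\mathbb E_{w_\star}\partial_uh=\hat q$ and $\mathbb E_{w_\star}\partial_zh=-\hat q$. The Jacobian

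$$\nabla F=I-V+\mathsf M[\partial_zh]+\mathsf M[\partial_uh](I-V)$$

therefore has mean $I-V-AV=0$. The Gaussian Poincaré inequality and (26) give $\mathbb E|F|^2=o(n)$.

**Conclusion.** Build a state from the mean $m$ and the weights $a^{\Theta_\star},b^{\Theta_\star}$. Its matrices are within $o(\sqrt n)$ of $V$ and $Q$ in Frobenius norm, so it is equivalent to $\Theta_\star$. It is bounded, because $\operatorname{tr}\mathsf M[b^{\Theta_\star}]\le Cn$. By Lemma B.2 it is an approximate solution, along every sequence of teachers taken from suitable sets of probability tending to one.

Proposition B.3 and Theorem 3.2 show that the test average equals, up to $o(1)$ in probability,

$$\mathbb E_{x,\xi}\,\psi_n\big(x,\sigma_\star(z),Z(\omega,v)\big).$$

This is an $O(n^{-1/2})$-Lipschitz function of $w_\star$, so it concentrates around its mean. That mean is the expression in the theorem. ∎
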